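# A Sharp Speed Limit for Funnel-Based Motion Planning with Uncertain Gain Matrices in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KDF framework of Verginis, Dimarogonas and Kavraki tracks a geometric path within any prescribed clearance, provided the unknown gain matrices of the $k$th-order plant have positive definite symmetric parts. We determine the input that such a guarantee requires. Let the $i$th gain vary arbitrarily in time, with symmetric part between $I$ and $\kappa_iI$ and skew-symmetric part of norm at most $\sigma_i$. The least peak input that guarantees passage through a long straight corridor of radius $\rho$ at mean speed $v$ is
$$\frac{v^k}{\rho^{k-1}}\prod_{i=1}^{k-1}\Big(\kappa_i^{\,k-i}+\sigma_i^{\,2(k-i)-1}\Big),$$
up to factors that depend only on $k$. The lower bound requires at least three degrees of freedom, and each $\max\{\kappa_i,\sigma_i\}$ must exceed an absolute constant. It holds for every causal planner and controller, even one that measures the current gains. For gains of norm at most $\Lambda$, the product is of order $\Lambda^{(k-1)^2}$, against $\Lambda^{k(k-1)/2}$ for symmetric gains. In both cases an explicit tuning of the KDF controller attains the bound. A different smooth feedback attains it for all parameter values.

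## I. Introduction

Kinodynamic motion planning is often split into the search for a geometric path and the design of a feedback law that follows it. The two parts are linked by the clearance of the path. A small clearance lets the planner use narrow passages, but it demands more of the actuators.

The KDF framework [1] carries out this split for uncertain $k$th-order systems with $n$ degrees of freedom. Its only controllability assumption is that each gain matrix $g_i$ has a uniformly positive definite symmetric part. The user may choose any clearance and any travel time, and the input remains bounded. The size of the input is not determined in [1], where input constraints are left for future work.

In this paper we find the best possible relation between input, clearance and speed for this class of systems. It depends strongly on the skew-symmetric parts of the gains. These parts are absent from the controllability assumption of [1] and cancel from the dissipation terms in its Lyapunov analysis. Nevertheless, for large $k$ they nearly double the exponent of the required input.

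Funnel control [2] and prescribed performance control [3] have been studied extensively under input constraints. Sufficient saturation levels are known for relative degree one [4], for bang-bang control of scalar systems of any relative degree [5], and for Euler–Lagrange systems [6]. Berger [7] treats multivariable systems of any order by widening the funnel during saturation, and gives a level above which no widening occurs. These results concern particular controllers. Dong, Guo and Berger [8] also compare their sufficient levels with the least input permitted by set invariance, and work out a scalar example. On the role of skew-symmetric gains, the closest work that we know is that of Zhao [9], who uses test plants with an unbounded skew part to find exact PI gain regions. We know of no earlier result that gives the order of the least input as a function of the skew parts.

Our results are the following.

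1. We prove a lower bound for all causal controllers, when $n\ge3$ and the uncertainty in each of $g_1,\dots,g_{k-1}$ exceeds an absolute constant. It uses a straight corridor and no additive disturbance, and it prescribes no reference trajectory.
2. We tune the controller of [1] so that it matches this bound whenever, for each $i<k$, either $\sigma_i\ge\kappa_i$ or $\sigma_i^2\le\kappa_i$.
3. We construct a smooth static feedback that also matches it for the remaining parameters.

The main new tool is a random chain of vectors in $\mathbb R^3$, each turning about its predecessor on its own time scale, that solves the adjoint equations of the plant exactly. Testing a controller on random instances follows Yao [10], and adjoint processes with a martingale part go back to Bismut [11]. The feedback in item 3 adapts the implicit Lyapunov functions of Korobov [12] and of Polyakov, Efimov and Perruquetti [13]. Our bounds also show that measuring the current gains saves at most a constant factor. A qualitative analogue for stabilizability is due to Blanchini [14].

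## II. Problem Formulation

We study the system of [1] in Euclidean coordinates,
$$\dot q_i=f_i(\bar q_i,t)+g_i(\bar q_i,t)\,q_{i+1},\qquad i=1,\dots,k, \tag{1}$$
where $k\ge2$, $q_i\in\mathbb R^n$, $\bar q_i=(q_1,\dots,q_i)$, and $q_{k+1}=u$ is the input. The configuration is $q_1$. The maps $f_i,g_i$ are locally Lipschitz in the state and piecewise continuous in time. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that depend only on $k$.

For $\kappa\ge1$ and $\sigma\ge0$, let
$$\mathcal G(\kappa,\sigma)=\{H+S:\ H=H^\top,\ I\preceq H\preceq\kappa I,\ S=-S^\top,\ \|S\|\le\sigma\}.$$
Fix a clearance $\rho>0$ and a speed $v>0$.

**Assumption 1.** Each $g_i$ takes values in $\mathcal G(\kappa_i,\sigma_i)$.

**Assumption 2.** Each $f_i$ satisfies $|f_i|\le v^i/\rho^{i-1}$.

Assumption 1 is a quantitative form of the condition $g_i+g_i^\top\succeq\underline\lambda I$ in [1, Assumption 2]. We have normalized $\underline\lambda=2$, which amounts to multiplying $q_i$ by $(\underline\lambda/2)^{i-1}$ for $i\le k+1$. As in [1], the rate of change of the gains is unrestricted. Assumption 2 describes the disturbances that our controllers tolerate. The lower bound uses $f_i=0$.

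Let $y$ be a unit vector and let $\ell>0$. The free space is the corridor
$$\mathcal A_{\rm free}=\{q\in\mathbb R^n:\operatorname{dist}(q,[0,\ell]\,y)<\rho\}.$$
The goal region is $Q_g=\{q:|q-\ell y|<\rho\}$, and the deadline is $t_f=\ell/v$.

**Problem 1.** Starting from $q_1(0)=\dots=q_k(0)=0$ and using $|u|\le U$, achieve $q_1(t)\in\mathcal A_{\rm free}$ for all $t\ge0$ and $q_1(t)\in Q_g$ for all $t\ge t_f$.

A *controller* is any measurable, nonanticipating rule for choosing $u$ that produces a well-defined trajectory. It may know the task and the bounds $\kappa_i,\sigma_i$. It may also observe the past and present values of the state, the gains and the disturbances. Online identification and replanning are therefore included.

Let $U^\ast$ be the infimum of the bounds $U$ for which a single controller solves Problem 1 for all plants satisfying Assumptions 1 and 2. Define
$$\Pi=\prod_{i=1}^{k-1}\Big(\kappa_i^{\,k-i}+\sigma_i^{\,2(k-i)-1}\Big). \tag{2}$$

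## III. Main Results

Section III-A gives the lower bound, and Section III-B gives the two controllers.

### A. Lower Bound

We test the controller on randomly switching gains. Along with the gains we construct random multipliers $p_1,\dots,p_k$, chosen so that $q_2,\dots,q_k$ cancel from the derivative of $\mathbb E\sum_ip_i\cdot q_i$. The remaining terms bound the progress along the corridor by the lateral deviation and by $U\,\mathbb E|p_k|$. The construction makes $\mathbb E|p_k|$ small.

**Theorem 1.** *Let $n\ge3$, $\ell\ge16\rho$, and $\max\{\kappa_i,\sigma_i\}\ge120$ for all $i<k$. Suppose that a controller with $|u|\le U$ solves Problem 1 whenever $f_1=\dots=f_k=0$, $g_k=I$, and each $g_i$, $i<k$, is a piecewise constant function of time with values in $\mathcal G(\kappa_i,\sigma_i)$. Then*
$$U\ge c\,\Pi\,v^k/\rho^{k-1}.$$

*Proof.* See Appendix A. ∎

**Remark 1 (Scope).** The proof does not use the initial values of $q_2,\dots,q_k$, so the bound is not a cost of starting from rest. It includes the case $\kappa_i=1$, in which every symmetric part is exactly the identity.

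**Remark 2 (Intuition for the exponents).** With $g=I+S$, the angle between $q$ and $gq$ can come within about $1/\sigma$ of a right angle. The next loop must therefore deliver the direction of $q$ to an accuracy of about $1/\sigma$, while the demanded direction turns $\sigma$ times faster than usual. This suggests a bandwidth ratio $\sigma^2$ between successive loops. A symmetric gain of size $\kappa$ calls for the ratio $\kappa$ only. For $k=2$ the distinction disappears, and (2) reduces to a braking-distance estimate.

### B. Control Design

Let $q_{\rm d}$ be a Lipschitz reference with $|\dot q_{\rm d}|\le v$, and assume
$$q_1(0)=q_{\rm d}(0),\qquad q_2(0)=\dots=q_k(0)=0. \tag{3}$$

With constant funnel widths $\rho_i$ and scalar gains $K_i$, the controller of [1] can be written as follows. Put $\varphi(\xi)=\ln\frac{1+\xi}{1-\xi}$ and $\Psi_i(z)=\frac{K_i}2\sum_{j=1}^n\varphi(z_j/\rho_i)^2$. Then
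$$\alpha_0=q_{\rm d},\qquad e_i=q_i-\alpha_{i-1},\qquad \alpha_i=-\nabla\Psi_i(e_i),\qquad u=\alpha_k. \tag{4}$$
We choose its parameters by the recursion
$$
\begin{aligned}
D_1&=(k+1)v, & D_{i+1}&=2271\,(\kappa_i+\sigma_i)\,\omega_iD_i,\\
\omega_1&=252D_1/\rho, & \omega_{i+1}&=1512\,(\kappa_i+\sigma_i^2)\,\omega_i,\\
\rho_i&=252D_i/\omega_i, & K_i&=\omega_i\rho_i^2/4 .
\end{aligned}\tag{5}
$$
In particular, $\rho_1=\rho$. The numerical constants are not optimized.

**Theorem 2.** *Let $n\ge1$. Under Assumptions 1 and 2 and the initial condition (3), the controller (4), (5) achieves $|q_1(t)-q_{\rm d}(t)|<\rho$ for all $t\ge0$, with*
$$|u|\le C\,\frac{v^k}{\rho^{k-1}}\prod_{i=1}^{k-1}(\kappa_i+\sigma_i)(\kappa_i+\sigma_i^2)^{k-1-i}. \tag{6}$$
*If each $i<k$ satisfies $\sigma_i\ge\kappa_i$ or $\sigma_i^2\le\kappa_i$, then $|u|\le C\,\Pi\,v^k/\rho^{k-1}$.*

*Proof.* See Appendix B. ∎

When $\sqrt{\kappa_i}<\sigma_i<\kappa_i$, the bound (6) pays at once for the large amplitude caused by the symmetric part and for the high bandwidth caused by the skew part. The next result avoids this loss by lowering the bandwidth of each loop as its error grows.

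**Theorem 3.** *For all $n\ge1$, $\kappa_i\ge1$, $\sigma_i\ge0$ and $\rho,v>0$, there is a smooth feedback $u=u(q_1-q_{\rm d},q_2,\dots,q_k)$ with*
$$|u|\le C\,\Pi\,v^k/\rho^{k-1}$$
*that achieves $|q_1(t)-q_{\rm d}(t)|<\rho$ for all $t\ge0$, under Assumptions 1 and 2 and the initial condition (3).*

*Proof.* See Appendix C. ∎

Both controllers use the bounds $\kappa_i,\sigma_i$, but no other information about the plant.

## IV. Consequences for Motion Planning

Tracking $q_{\rm d}(t)=\min\{vt,\ell\}\,y$ within distance $\rho$ solves Problem 1. Theorems 1 and 3 therefore determine $U^\ast$. Below, $\asymp$ means equality up to factors that depend only on $k$.

**Corollary 1.** *If $n\ge3$, $\ell\ge16\rho$, and $\max\{\kappa_i,\sigma_i\}\ge120$ for all $i<k$, then $U^\ast\asymp\Pi\,v^k/\rho^{k-1}$.*

In this setting, a geometric path followed by a tracking controller is optimal up to a constant factor among all causal strategies. The simplest quantitative version of the assumptions of [1] adds only a bound on the norm of the gains.

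**Corollary 2.** *Let $n\ge3$, $\ell\ge16\rho$ and $\Lambda\ge121$. Replace Assumption 1 by $g_i+g_i^\top\succeq2I$ and $\|g_i\|\le\Lambda$. Then*
$$U^\ast\asymp\Lambda^{(k-1)^2}\,v^k/\rho^{k-1}.$$
*If the gains are also required to be symmetric, then*
$$U^\ast\asymp\Lambda^{k(k-1)/2}\,v^k/\rho^{k-1}.$$
*In both cases the controller (4), (5) attains the optimal order.*

*Proof.* The first class contains $\mathcal G(1,\Lambda-1)$ and is contained in $\mathcal G(\Lambda,\Lambda)$. The second is $\mathcal G(\Lambda,0)$. Apply Theorems 1 and 2, with $\sum_{m=1}^{k-1}(2m-1)=(k-1)^2$ and $\sum_{m=1}^{k-1}m=k(k-1)/2$. ∎

| Order $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Exponent of $\Lambda$, symmetric gains | 1 | 3 | 6 | 10 |
| Exponent of $\Lambda$, gains allowed in [1] | 1 | 4 | 9 | 16 |

**Remark 3 (Choice of the clearance).** In the first case of Corollary 2, an input bound $U$ and a speed $v$ force
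$$\rho\ge c\,\Lambda^{k-1}(v^k/U)^{1/(k-1)}.$$
By Theorem 2, enlarging the obstacles by a constant multiple of this amount suffices for safe tracking of any path at speed $v$. These are worst-case statements about the class (1). A robot with more structure, such as $g_1=I$, may need less input.

## V. Conclusion

We determined, up to factors depending on the order, the input needed to guarantee safe motion through a corridor for the system class of the KDF framework. The result holds for at least three degrees of freedom and for gain uncertainty above an absolute constant. When only a norm bound is added to the assumptions on the gains, no causal strategy improves on the tuned KDF controller by more than a constant factor. We do not settle the case $n=2$, since our construction turns vectors about an axis in $\mathbb R^3$. We also leave open whether another tuning of (4) is optimal when $\sqrt{\kappa_i}<\sigma_i<\kappa_i$.

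## Appendix A: Proof of Theorem 1

The notation of each appendix is local to it. Identify a three-dimensional subspace containing $y$ with $\mathbb R^3$, and put $\omega=\ell/(8\rho)\ge2$.

*Step 1: Parameters.* Give each level $i<k$ one of two types, with an angle $\delta_i\in(0,\pi/2]$:

- *skew*, allowed if $\sigma_i\ge120$, with $h_i=0$, $b_i=3$ and $\sin\delta_i=18/\sigma_i$;
- *symmetric*, allowed if $\kappa_i\ge120$, with $h_i=1$, $b_i=\kappa_i/37$ and $\delta_i=\pi/2$.

Write $m=k-i$. If both types are allowed, choose the skew type exactly when $\sigma_i^{2m-1}\ge\kappa_i^m$. A parameter below $120$ contributes only a constant to (2). Hence, in all cases,
$$b_i\ge3,\qquad \frac{b_i^m}{(\sin\delta_i)^{2m-1}}\ge c\,(\kappa_i^m+\sigma_i^{2m-1}). \tag{7}$$

Starting from $\nu_0=1$ and $\omega_1=\omega$, define for $i<k$
$$\lambda_i=\frac{\omega_i}{1-\cos\delta_i},\qquad \omega_{i+1}=\nu_i=b_i\lambda_i,\qquad \mu_i=\nu_i-\nu_{i-1}-\lambda_i-1 .$$
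We have $1\le\nu_{i-1}\le\omega_i\le\lambda_i$ and $1-\cos\delta_i\le\sin^2\delta_i$. It follows that
$$\mu_i\ge(b_i-3)\lambda_i\ge0,\qquad \lambda_i\ge\frac{\omega_i}{\sin^2\delta_i},\qquad \nu_i=i+1+\sum_{j\le i}(\lambda_j+\mu_j). \tag{8}$$

*Step 2: A random chain of vectors.* We define a jump Markov process $P(s)=(P_1,\dots,P_k)\in(\mathbb R^3)^k$, $s\ge0$, and put $P_0=y$. In every state, a nonempty initial segment of $P_1,\dots,P_k$ is nonzero and the other vectors vanish. The nonzero vectors satisfy
$$P_i=a_iP_{i-1}+r_i,\qquad r_i\perp P_{i-1},\qquad |P_i|=N_i,\qquad |r_i|^2\ge N_i^2/2, \tag{9}$$
where $a_i$, $N_i$, and hence $|r_i|$, do not depend on the state. Put $r_i=0$ when $P_i=0$.

Initially, $P_1=y+r_1$ with a unit vector $r_1\perp y$, and $P_2=\dots=P_k=0$. Thus $a_1=1$ and $N_1=\sqrt2$. For each $i<k$ there are two kinds of jump.

- *Cut $i$* occurs at rate $\mu_i$. It sets $P_j=0$ for all $j>i$.
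- *Turn $i$* occurs at rate $\lambda_i$ when $P_i\ne0$. Let $\tau_i=(P_{i-1}/|P_{i-1}|)\times r_i$ and draw one fair sign. The vectors $P_j$ with $j<i$ are unchanged, those with $j>i+1$ become zero, and
$$P_i'=a_iP_{i-1}+r_i\cos\delta_i\pm\tau_i\sin\delta_i,\qquad P_{i+1}'=\frac{-P_i\pm A_i\tau_i}{\lambda_i}, \tag{10}$$
where
$$A_i=\frac{(1+h_i)N_i^2-(1-\cos\delta_i)|r_i|^2}{|r_i|^2\sin\delta_i}\ge0 .$$

We verify (9) by induction on $i$. The vector $\tau_i$ has length $|r_i|$ and is orthogonal to $P_{i-1}$, $r_i$ and $P_i$. Thus $P_i'$ is a rotation of $P_i$ about $P_{i-1}$, and it satisfies (9). Since $P_i\cdot P_i'=N_i^2-(1-\cos\delta_i)|r_i|^2$, the choice of $A_i$ gives $\lambda_iP'_{i+1}\cdot P_i'=h_iN_i^2$ for either sign. Therefore
$$a_{i+1}=h_i/\lambda_i,\qquad \lambda_i^2N_{i+1}^2=N_i^2+A_i^2|r_i|^2,$$
and both numbers are independent of the state.

The last condition in (9) at level $i+1$ is equivalent to $2h_i^2N_i^2\le N_i^2+A_i^2|r_i|^2$. This is clear if $h_i=0$. If $h_i=1$, it follows from $A_i|r_i|\ge N_i^2/|r_i|\ge N_i$.

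Finally, (9) gives $A_i|r_i|\le2\sqrt2\,N_i/\sin\delta_i$, so
$$\lambda_iN_{i+1}\le3N_i/\sin\delta_i. \tag{11}$$

*Step 3: The gains.* Let $L$ be the generator of $P$. Only turn $1$ changes $P_1$, so
$$(1-L)P_1=y+(1+\omega)\,r_1. \tag{12}$$
We claim that for each $i<k$ there is a matrix $g_i(P)\in\mathcal G(\kappa_i,\sigma_i)$ with
$$(i+1-L)P_{i+1}=g_i(P)^\top P_i. \tag{13}$$

If $P_i=0$, then $P_{i+1}$ is zero both before and after any single jump, and we take $g_i=I$. If $P_i\neq0$, the contributions to $LP_{i+1}$ are the following.

- Turn $i$ contributes $-P_i-\lambda_iP_{i+1}$, by averaging the sign in (10).
- The turns $j<i$ and the cuts $j\le i$ contribute $-\big(\sum_{j<i}\lambda_j+\sum_{j\le i}\mu_j\big)P_{i+1}$.
- If $i+1<k$, turn $i+1$ contributes $-\lambda_{i+1}(1-\cos\delta_{i+1})\,r_{i+1}=-\nu_ir_{i+1}$.

By (8), the left side of (13) equals $P_i+w$, where $w=\nu_i(P_{i+1}+r_{i+1})$ and the term $r_{i+1}$ is omitted if $i+1=k$. If $P_{i+1}=0$, we again take $g_i=I$. Otherwise (9) and (11) give
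$$w\cdot P_i=b_ih_iN_i^2,\qquad |w|\le2b_i\lambda_iN_{i+1}\le6b_iN_i/\sin\delta_i .$$

At a skew level, $w\perp P_i$ and $|w|\le\sigma_iN_i$. We take
$$g_i=I+(P_iw^\top-wP_i^\top)/N_i^2,$$
whose skew part has norm $|w|/N_i\le\sigma_i$.

At a symmetric level we take
$$g_i=I+ww^\top/(w\cdot P_i),$$
whose eigenvalues lie in $[1,1+36b_i]\subset[1,\kappa_i]$.

In both cases $g_i^\top P_i=P_i+w$, which proves (13).

*Step 4: The last vector is small.* Let $\pi_i(s)=\Pr(P_i(s)\ne0)$. The vector $P_{i+1}$ can become nonzero only through turn $i$, and cut $i$ sets it to zero. Hence
$$\frac{d\pi_{i+1}}{ds}\le\lambda_i\pi_i-(\lambda_i+\mu_i)\pi_{i+1},\qquad \pi_{i+1}(0)=0 .$$
Since $\lambda_i+\mu_i\ge(b_i-2)\lambda_i\ge b_i\lambda_i/3$, we obtain $\sup\pi_{i+1}\le(3/b_i)\sup\pi_i$.

From (8) and (11),
$$N_{i+1}\le\frac{3N_i\sin\delta_i}{\omega_i},\qquad \omega_{i+1}\ge\frac{b_i\,\omega_i}{\sin^2\delta_i}.$$
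Combining these estimates with (7), we get for every $s$
$$\mathbb E|P_k(s)|\le C\prod_{i<k}\frac{\sin\delta_i}{b_i\omega_i}\le\frac{C}{\omega^{k-1}}\prod_{i<k}\frac{(\sin\delta_i)^{2(k-i)-1}}{b_i^{\,k-i}}\le\frac{C}{\Pi\,\omega^{k-1}}. \tag{14}$$

*Step 5: Testing the controller.* Put $T=2t_f$. For $t\in[0,T)$, let $\theta=1-t/T$ and $s=-\ln\theta$. Run the controller on the plant with $f_i=0$, $g_k=I$ and $g_i(t)=g_i(P(s))$ for $i<k$.

For any $T'<T$, these gains almost surely have finitely many jumps on $[0,T']$. Freezing them after $T'$ gives a plant covered by the hypothesis. Since the controller is nonanticipating, the trajectory satisfies the requirements of Problem 1 throughout $[0,T)$. The trajectory is also adapted and absolutely continuous. It is bounded on $[0,T)$ by a deterministic constant, because the gains and the input are bounded.

Define $p_i(t)=T^{i-1}\theta^iP_i(s)$. We have $ds/dt=1/(T\theta)$. By Dynkin's formula, on $[0,T']$ the process $p_i$ is the sum of a martingale and the integral of the drift $T^{i-2}\theta^{i-1}(L-i)P_i$. By (12), the drift of $p_1$ is $-T^{-1}(y+(1+\omega)r_1)$. By (13), the drift of $p_{i+1}$ is $-g_i^\top p_i$.

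Apply the product rule to $\sum_ip_i\cdot q_i$. For $i<k$, the term $p_i\cdot g_iq_{i+1}$ cancels the drift term of $p_{i+1}\cdot q_{i+1}$. The martingale terms have mean zero, because $q$ is bounded, continuous and adapted. The sum vanishes at $t=0$, so
$$\mathbb E\sum_ip_i(T')\cdot q_i(T')=\mathbb E\int_0^{T'}\Big(p_k\cdot u-\frac1T\big(y+(1+\omega)r_1\big)\cdot q_1\Big)dt .$$
The left side tends to zero as $T'\to T$.

In the corridor, $|r_1\cdot q_1|<\rho$ and $y\cdot q_1>-\rho$. For $t\ge T/2$ we also have $y\cdot q_1>\ell-\rho$. Using (14), we conclude that
$$\frac\ell2-\rho\le(1+\omega)\rho+\frac{C\,U\,T^k}{\Pi\,\omega^{k-1}} .$$
Since $(2+\omega)\rho\le\ell/4$, this gives $U\ge c\,\Pi\,\ell\,\omega^{k-1}/T^k$. Substituting $\omega=\ell/(8\rho)$ and $T=2\ell/v$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

For $g=H+S\in\mathcal G(\kappa,\sigma)$ and $q\in\mathbb R^n$, write $E=q\cdot gq$ and $W=|gq|$. We have $|q|^2\le E$, $|Hq|^2\le\kappa E$, $|Hq|\le\kappa|q|$ and $|Sq|\le\sigma|q|$. Hence, for every integer $m\ge1$,
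$$W^2\le2(\kappa+\sigma^2)E,\qquad W^{2m-1}\le4^{m-1}(\kappa^m+\sigma^{2m-1})\,E^{m-1}|q|. \tag{15}$$
The second inequality is used in Appendix C.

All errors vanish initially. Consider the maximal interval on which $|e_i|<\rho_i/2$ for all $i$. For $|\xi|\le1/2$,
$$(\varphi^2/2)''=\frac{4(1+\xi\varphi)}{(1-\xi^2)^2}\in[4,12].$$
Thus $\omega_iI\preceq\nabla^2\Psi_i\preceq3\omega_iI$ on the ball of radius $\rho_i/2$, and on our interval
$$\omega_i|e_i|\le|\alpha_i|\le3\omega_i|e_i|,\qquad |e_i|^2\le2\Psi_i/\omega_i\le3|e_i|^2. \tag{16}$$

Write $\dot e_i=g_iq_{i+1}+w_i$, where $w_i=f_i-\dot\alpha_{i-1}$. Define
$$d_i=|w_i|+\sum_{j>i}\frac{|f_j|}{\omega_i\cdots\omega_{j-1}},\qquad V_i^2=\frac{2\Psi_i(e_i)}{\omega_i}+\frac{V_{i+1}^2}{36\,\omega_i^2},\qquad V_{k+1}=0,$$
with $V_i\ge0$. Then $|e_i|\le V_i$ and $V_{i+1}\le6\omega_iV_i$. Since $|\dot\alpha_i|\le3\omega_i|\dot e_i|$, we also have
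$$d_{i+1}\le3\omega_i\big(|g_iq_{i+1}|+d_i\big). \tag{17}$$

*Step 1: Dissipation.* We show by descending induction that, almost everywhere,
$$\tfrac12\tfrac d{dt}V_i^2\le-\tfrac1{14}\,\omega_iV_i^2+6V_id_i. \tag{18}$$
For $i=k$, the left side is at most $-|u|^2/\omega_k+3V_kd_k$, and (18) follows from (16).

For $i<k$, put $q=q_{i+1}$ and $V=V_{i+1}$, and define $E,W$ with $g=g_i$. Since $\nabla\Psi_i=e_{i+1}-q$,
$$\dot\Psi_i/\omega_i\le(VW-E)/\omega_i+3V_id_i .$$
Add (18) at level $i+1$, divided by $36\omega_i^2$. Using (17) and (5), we obtain
$$\tfrac12\tfrac d{dt}V_i^2\le\frac1{\omega_i}\Big(-E+\tfrac32VW-3(\kappa_i+\sigma_i^2)V^2\Big)+6V_id_i .$$
By (15), $\frac32VW\le\frac12E+\frac94(\kappa_i+\sigma_i^2)V^2$. The bracket is therefore at most $-\frac12(E+V^2)$. Moreover, (16) and $|\alpha_i|\le|q|+V$ give
$$\omega_i^2V_i^2\le3|\alpha_i|^2+V^2/36\le7(E+V^2).$$
This proves (18).

*Step 2: Amplitudes.* Assumption 2 and $\omega_j\ge v/\rho$ give $d_1\le D_1$. Suppose that $d_i\le D_i$. By (18) and $V_i(0)=0$,
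$$|e_i|\le V_i\le84D_i/\omega_i=\rho_i/3 .$$
If $i<k$, then $|q_{i+1}|\le|\alpha_i|+V_{i+1}\le9\omega_iV_i\le756D_i$, and (17) gives $d_{i+1}\le D_{i+1}$.

Hence $|e_i|\le\rho_i/3$ for every $i$, and the maximal interval is $[0,\infty)$. Finally, $|u|\le3\omega_kV_k\le252D_k$, which gives (6) after expanding (5).

With $m=k-i$, the $i$th factor in (6) is at most $2^m\sigma_i^{2m-1}$ if $\sigma_i\ge\kappa_i$, and at most $2^m\kappa_i^m$ if $\sigma_i^2\le\kappa_i$. This proves the last assertion. ∎

## Appendix C: Proof of Theorem 3

Fix $U>0$. For $1\le m\le k$, consider the last $m$ levels of (1) without the terms $f_i$:
$$\dot x_j=g_{k-m+j}\,x_{j+1},\qquad j=1,\dots,m,\qquad x_{m+1}=u. \tag{19}$$
Put $\Theta_m=\kappa_{k-m}^m+\sigma_{k-m}^{2m-1}$ for $m<k$. Define
$$\gamma_m=960^{1-m},\qquad A_1=U,\qquad A_{m+1}=\varepsilon_mA_m/\Theta_m,$$
where $\varepsilon_m\in(0,1/8]$ depends only on $m$ and satisfies $9\cdot4^{m-1}\varepsilon_m\le(\gamma_m/256)^{2m-1}$.

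**Lemma 1.** *For every $\eta>0$ there are a smooth function $V(x)>0$ and a smooth feedback $u(x)$, with $u(0)=0$ and $|u|\le U$, such that*

*(a) $|x_1|\le V$;*

*(b) $|\nabla_{x_j}V|\le8\,(V/A_m)^{(j-1)/m}$ for $j=1,\dots,m$;*

*(c) $V\dot V\le-\gamma_mA_m^{1/m}V^{2-1/m}+\eta$ along (19), at every state and for all values of the gains allowed by Assumption 1.*

*Proof.* For $m=1$, take $V=(|x_1|^2+\eta^2/U^2)^{1/2}$ and $u=-Ux_1/V$. Then (a) and (b) are clear, and $V\dot V\le-U|x_1|^2/V\le-UV+\eta$.

Suppose that the lemma holds for some $m<k$. Write $A=A_m$, $A'=A_{m+1}$ and $\gamma=\gamma_m$. Denote the state of the longer chain by $X=(x_0,q,x_2,\dots,x_m)$, where $\dot x_0=gq$ and $g=g_{k-m}$.

*Step 1: Construction.* For a parameter $R>0$, put $\omega=(A'/R)^{1/(m+1)}$ and $x_1=q+\omega x_0$. Evaluate $V$ at $(x_1,\dots,x_m)$, and set
$$F(X,R)=|x_0|^2+\frac{V^2}{64\omega^2},\qquad G=\frac F{R^2}=a^2+b^2,$$
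where $a=|x_0|/R$ and $b=V/(8\omega R)$. Since $|\nabla_{x_1}V|\le8$,
$$\tfrac12R\,\partial_RG=-a^2-\tfrac m{m+1}b^2+\tfrac{\vartheta}{m+1}\,ab\qquad\text{for some }|\vartheta|\le1 .$$
Hence $\chi:=-R\,\partial_RG/G$ lies in $[\frac12,\frac52]$.

As $G>0$, it decreases strictly from $\infty$ to $0$ as $R$ increases. The equation $G=1$ therefore has a unique solution $R(X)>0$, which is smooth by the implicit function theorem. Moreover,
$$R\,\nabla R=\nabla_XF/\chi, \tag{20}$$
where $\nabla_XF$ is taken with $R$, and hence $\omega$, held fixed.

The new function is $R(X)$. The new feedback is the old one, evaluated at $(q+\omega x_0,x_2,\dots,x_m)$ with $R=R(X)$. It is smooth, bounded by $U$, and zero at the origin.

*Step 2: Properties (a) and (b).* The equation $G=1$, together with $\omega R=A'\omega^{-m}$ and $8A'\le A$, gives
$$|x_0|\le R,\qquad V\le8\omega R\le A\omega^{-m},\qquad |q|\le V+\omega|x_0|\le9\omega R. \tag{21}$$
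The first inequality is (a). Next, $|\nabla_{x_0}F|\le2|x_0|+V/(4\omega)\le4R$. The gradient of $F$ with respect to the $j$th of the remaining variables has norm at most
$$\frac V{4\omega^2}\,(V/A)^{(j-1)/m}\le2R\,\omega^{-j}.$$
Now (20) and $\omega^{-1}=(R/A')^{1/(m+1)}$ give (b).

*Step 3: Property (c).* Let $E=q\cdot gq$, $W=|gq|$ and $Y=A^{1/m}V^{2-1/m}/\omega$. Write $\dot F=\nabla_XF\cdot\dot X$. With $\omega$ fixed, $\dot x_1$ differs from its value in (19) by $\omega gq$. The induction hypothesis thus gives
$$V\dot V\le-\gamma\omega Y+\eta+8\omega VW .$$
Also, $\omega\,x_0\cdot gq=(x_1-q)\cdot gq\le VW-E$. Consequently,
$$\tfrac\omega2\dot F\le-E-\tfrac\gamma{64}Y+2VW+\eta/\omega. \tag{22}$$

We have $V^{2m-1}=\omega^mY^m/A$ and $\omega^{m+1}R=\varepsilon_mA/\Theta_m$. Together with (15) and (21), these identities give
$$(VW)^{2m-1}\le9\cdot4^{m-1}\varepsilon_m\,Y^mE^{m-1}.$$
By the choice of $\varepsilon_m$, it follows that $2VW\le\frac\gamma{128}(E+Y)$.

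From (21) we get $Y\ge V^2$, and so
$$\omega^2R^2=|x_1-q|^2+V^2/64\le3(E+Y).$$
Therefore (22) implies $\dot F\le-\frac\gamma{192}\omega R^2+2\eta/\omega^2$. By (20),
$$R\dot R\le-\tfrac\gamma{960}\,\omega R^2+\Big(\frac{4\eta}{\omega^2}-\tfrac\gamma{960}\,\omega R^2\Big).$$

Here $\omega R^2=(A')^{1/(m+1)}R^{2-1/(m+1)}$, while $\omega^{-2}$ is a constant multiple of $R^{2/(m+1)}$. Since $2/(m+1)<2-1/(m+1)$, the supremum of the bracket over $R>0$ tends to zero with $\eta$. A small enough $\eta$ at level $m$ thus gives (c) at level $m+1$ with any prescribed positive error term. ∎

To prove the theorem, put $B=(16k+20)/\gamma_k$ and choose $U$ so that $A_k=B^kv^k/\rho^{k-1}$. Since $\prod_{m<k}\Theta_m=\Pi$, this means $U=C\,\Pi\,v^k/\rho^{k-1}$.

Apply Lemma 1 with $m=k$ and $x=(q_1-q_{\rm d},q_2,\dots,q_k)$. The vector field (19) vanishes at the origin, so (c) gives $\gamma_kA_k^{1/k}V(0)^{2-1/k}\le\eta$. Choose $\eta\le\rho v/2$ so small that $V(0)<\rho/2$.

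The actual dynamics of $x$ differ from (19) by $f_1-\dot q_{\rm d},f_2,\dots,f_k$. When $\rho/2\le V\le\rho$, we have $(V/A_k)^{1/k}\le\rho/v$. By (b) and Assumption 2, the additional terms then contribute at most $8(k+1)v$ to $\dot V$. In this range,
$$\dot V\le-\tfrac12\gamma_kBv+v+8(k+1)v=-v<0 .$$
Solutions exist for all time, because $f_i$, $g_i$ and $u$ are bounded. Since $x(0)=0$, we conclude that $|q_1-q_{\rm d}|\le V\le\rho/2$ for all $t\ge0$. ∎
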